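# Differentially-Private Clustering from a Few Entries per Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear-time private clustering algorithms sample records and read each sampled record in full. We ask how many *entries* of the $n\times d$ data matrix have to be read. For $k$-median and $k$-means in the Euclidean unit ball, with additive error $\eta$ in the average cost, the answer is $\tilde\Theta(kd/\eta)$, the same as without privacy. This holds as soon as $n$ exceeds, by polylogarithmic factors, the size at which private clustering becomes possible. The sampling scheme of Blocki, Grigorescu and Mukherjee (ISIT 2021), run with the best private algorithms, reads about $kd^2/\eta$ entries under pure privacy and $kd^{3/2}/\eta$ under approximate privacy. We also show that the first of these bounds is nearly optimal for algorithms that read whole records.

## 1 Introduction

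An analyst who clusters a large collection of personal records usually wants to protect the individuals in it, and to avoid reading all of it. The first requirement is formalized by differential privacy.

**Definition 1.** Two datasets of the same public size are *neighboring* if they differ in one record. A randomized algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighboring $D,D'$ and all events $E$. We write $\varepsilon$-DP when $\delta=0$.

Blocki, Grigorescu and Mukherjee [3] meet both requirements by running a private clustering algorithm on a random sample of the records. In high dimension this is expensive. Privacy makes the sample size grow with the dimension $d$, and every sampled record then takes $d$ steps to read. Non-private sampling algorithms pay only the second of these costs.

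We show that privacy forces an algorithm to *touch* many records, but not to read much of them.

### 1.1 Contributions

A dataset $D$ is an $n\times d$ matrix whose rows lie in the unit ball of $\mathbb R^d$. A *probe* reads one entry. Let $z=1$ for $k$-median and $z=2$ for $k$-means. The average cost of a set $C$ of $k$ centers is
$$\mathsf{cost}(D,C)=\frac1n\sum_{x\in D}\min_{c\in C}\|x-c\|^z,$$
and $\mathsf{opt}(D)$ is its minimum. An *$(\alpha,\gamma)$-approximation* algorithm returns, with probability $0.99$, centers whose *total* cost is at most $\alpha$ times the optimum plus $\gamma$.

Throughout, $\varepsilon,\eta\in(0,1]$, while $\alpha\ge1$ and $\beta\in(0,1/2]$ are constants. The notation $\tilde O$ hides polylogarithmic factors in $n,d,k,1/\eta$ and, where present, $1/\delta$.

**Private clustering with few probes.** We give a black-box reduction to private clustering in logarithmic dimension. It yields the following algorithms, each with additive error $\eta$ in the average cost (Theorem 3).

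1. For both objectives, ratio $1+\beta$ is achievable with $\tilde O(kd/\eta)$ probes and unrestricted running time. The algorithm is $\varepsilon$-DP for $n\ge\tilde O(kd/(\varepsilon\eta))$ and $(\varepsilon,\delta)$-DP for $n\ge\tilde O(k\sqrt d/(\varepsilon\eta))$.
2. For both objectives, if ratio $w$ is achievable non-privately in polynomial time, then ratio $(1+\beta)w$ is achievable with pure privacy in time $\tilde O(d)\cdot\mathrm{poly}(k/\eta)$.
3. For $k$-means under approximate privacy, a constant ratio is achievable in time $\tilde O(d)\cdot\mathrm{poly}(k/\eta)$ with $\tilde O(kd/\eta)$ probes.

Take $\eta$ as small as item 1 allows. Under pure privacy, the near-optimal total error $\tilde O(kd/\varepsilon)$ is then attained with $\tilde O(\varepsilon n)$ probes, which is *polylogarithmically many per record*. Under approximate privacy, total error $\tilde O(k\sqrt d/\varepsilon)$ is attained with $\tilde O(\varepsilon n\sqrt d)$ probes.

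The difficulty is that we cannot afford to find out which cluster a touched row belongs to. If the centers are $k$ standard basis vectors, this takes $\Omega(k)$ probes even when the centers are known. For each $t=1,2,4,\dots$ we therefore learn a surrogate labelling that reads $\tilde O(t)$ entries of a row. It may mislabel most rows, but for a typical cluster it gives the right distribution in all but $d/t$ columns. Passing from one surrogate to the next leaves only $O(d/t)$ estimates per cluster to repair, and a private repair needs only $\tilde O(kd/(\eta t))$ rows. Every scale thus costs $\tilde O(kd/\eta)$ probes.

**Lower bounds.** Let $k\ge2$, and let $d$ be at least a large multiple of $\log k$. Every algorithm, private or not, needs $\Omega(kd/(\eta\log k))$ probes (Theorem 4). Every $\varepsilon$-DP algorithm must touch $\Omega(kd/(\eta\log n))$ rows (Theorem 5). Under pure privacy, reading whole rows therefore loses a factor $\tilde\Omega(d)$, however the rows are chosen.

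### 1.2 Related Work

Clustering by uniform sampling was analyzed by Mishra et al. [15] and by Czumaj and Sohler [8], and was made private in [3]. With a private $(\alpha,\gamma)$-approximation as its black box, that scheme uses about $\gamma/\eta$ rows. At constant ratio and $\varepsilon=1$, the best values of $\gamma$ are about $kd$ for pure privacy and $k\sqrt d$ for approximate privacy; see Ghazi et al. [11], Chaturvedi et al. [5] and Dupré la Tour et al. [9]. Peter et al. [16] prove that $\gamma=\tilde\Omega(k\sqrt d)$ is necessary when $\delta$ is a small multiple of $1/(nk)$, unless $k$ is exponential in $d$. A better black box therefore cannot help, and our requirement on $n$ is nearly optimal in that regime.

The closest work on probes is by Blocki et al. [2], who study private algorithms in this model. Using secret sharing, they construct a problem that has a private algorithm and a sublinear algorithm, but on which every private algorithm reads nearly the whole input. We show that Euclidean clustering has no such gap. That different rows can serve different columns is noted for one-way marginals in [2], and Chen et al. [6] use coordinate sampling for private mean estimation. Neither task requires assigning rows to clusters. Non-private feature selection for $k$-means [7] keeps about $k$ columns, which is too many to read in every row we touch.

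Clustering a random projection and lifting the centers back is standard [1, 11]; our contribution is the way the lifting is done. The surrogates are trained by the boosting argument behind the regularity lemma of Trevisan et al. [19] and multiaccuracy [13], with private selection as in Hardt et al. [12]. The trade-off between $t$ columns read and $d/t$ columns wrong resembles correlation rounding [17]. Privately repairing a few bad coordinates of an estimate appears in Steinke and Ullman [18].

## 2 Private Approximate Clustering with Few Probes

We first describe the algorithm $\mathcal A'$ and prove that it is private (Theorem 1). We then analyze its main subroutine, which computes the quantiles of many groups of rows at once (Lemma 2). From this we derive the accuracy of $\mathcal A'$ (Lemma 5 and Theorem 3).

**Remark.** As in [3], the adversary sees the output but not the locations read. Probe bounds hold in the worst case. Running times assume unit-cost real arithmetic and exact sampling.

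### 2.1 Generic Algorithm $\mathcal A'$

The data is accessed only through *calls*. A call of size $m$ draws $m$ rows independently and uniformly, runs a $1$-DP mechanism on them, and returns its output. The mechanism may depend on earlier outputs, and it probes only the entries that it needs.

Let $\mathcal A$ be a $1$-DP $(\alpha,\gamma)$-approximation algorithm for the ball of radius $2$ in dimension $d'=O(\beta^{-2}\log(n+k))$. We allow $\gamma$ to grow polylogarithmically with the size of its input, and we may assume that its centers lie in that ball. Put $N=\lceil1/\beta\rceil+5$.

> **Algorithm $\mathcal A'$**
>
> 1. Draw a Johnson–Lindenstrauss map $\Pi:\mathbb R^d\to\mathbb R^{d'}$. Let $\varphi(x)$ be the projection of $\Pi x$ onto the ball of radius $2$.
> 2. In one call of size $m_0=\tilde O((k+\gamma)/\eta)$, run $\mathcal A$ on the images $\varphi(x)$ of the sampled rows. Let $\hat C=\{\hat c_1,\dots,\hat c_k\}$ be the result.
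> 3. Define the *class* of a row $x$ to be the pair $a=(i,\rho)$, where $\hat c_i$ is the center nearest to $\varphi(x)$, and $\rho$ is the least number in $\{\eta,\eta(1+\beta),\eta(1+\beta)^2,\dots\}$ that is at least $\|\varphi(x)-\hat c_i\|$. There are $K=\tilde O(k)$ classes. This step reads no data.
> 4. Treat all entries as rounded to multiples of $\beta\eta/\sqrt d$, and run the procedure of Lemma 2 with $p=\eta/K$ and $\kappa=1/N$. It returns a set $I_0$ of classes. For each $a\in I_0$ it returns an estimate $\hat\pi_a$ of the fraction of rows in $a$ and, in every coordinate, approximate quantiles of $a$ of orders $2/N,\dots,(N-2)/N$. Average these quantiles to obtain $\tilde\mu_a\in\mathbb R^d$.
> 5. For each $i$, let $c_i$ be the average of $\tilde\mu_a$ over the classes $a=(i,\rho)\in I_0$, with weights $\hat\pi_a\rho^{z-2}$. If there are no such classes, let $c_i=0$. Output the projections of $c_1,\dots,c_k$ onto the unit ball.

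### 2.2 Privacy of $\mathcal A'$

**Theorem 1.** *Algorithm $\mathcal A'$ is $\varepsilon$-DP for $n\ge\tilde O\big(\frac{kd+\gamma}{\varepsilon\eta}\big)$, and $(\varepsilon,\delta)$-DP for $n\ge\tilde O\big(\frac{k\sqrt d+\gamma}{\varepsilon\eta}\big)$. For the second statement it suffices that $\mathcal A$ is $(1,\delta/2)$-DP.*

We use a standard form of amplification by sampling, whose short proof we include.

**Lemma 1.** *For $n\ge2$, a call of size $m$ is $(3m/n)$-DP.*

*Proof.* Let $D,D'$ differ in row $u$. Generate the sample by drawing $m$ indices from $[n]\setminus\{u\}$ and then overwriting each with $u$ independently with probability $1/n$. Let $Y$ be the number of overwritten indices.

Fix an event, and let $P$ be its probability when the mechanism is run before the overwriting. This number is the same for $D$ and $D'$. By group privacy, the true probability on either dataset lies between $P\,\mathbb Ee^{-Y}\ge Pe^{-m/n}$ and $P\,\mathbb Ee^{Y}\le Pe^{(e-1)m/n}$. ∎

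*Proof of Theorem 1.* By Lemma 2 below, Step 4 always makes at most $B=\tilde O(d)$ calls of size $m=\tilde O(k/\eta)$. Lemma 1 and basic composition bound the privacy loss by $3(m_0+Bm)/n$. This gives the first statement.

For the second, put $\varepsilon_0=3m/n$. By advanced composition [10], Step 4 is $(\varepsilon_1,\delta/2)$-DP with
$$\varepsilon_1=\varepsilon_0\sqrt{2B\ln(2/\delta)}+B\varepsilon_0(e^{\varepsilon_0}-1),$$
and $\varepsilon_1\le\varepsilon/2$ for the stated $n$. A $(1,\delta_0)$-DP algorithm run on $m_0\le n/2$ rows sampled with replacement is $(6m_0/n,\ 4e^{6m_0/n}\delta_0m_0/n)$-DP [4]. Hence Step 2 is $(\varepsilon/2,\delta/2)$-DP once $n\ge12m_0/\varepsilon$. ∎

### 2.3 Private Quantiles of Many Classes

This subsection uses no geometry. A row $x$ has entries $x(1),\dots,x(d)\in[G]$, each available for one probe. It also has a class in $[K]$, given by an arbitrary known function of the row. We assume that the class can be computed with $d$ probes in time $\tilde O(d+K)$.

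Let $\pi_a$ be the fraction of rows in class $a$. For $v\in\{0,\dots,G\}$, let $F_{aj}(v)$ be the fraction of that class with $x(j)\le v$. Each column $j$ comes with a target order $u_j\in(0,1)$. For $v\in[G]$ define
$$\mathrm{err}_j(F,v)=\max\{F(v-1)-u_j,\ u_j-F(v),\ 0\},\qquad e_{aj}(v)=\mathrm{err}_j(F_{aj},v).$$
The error $e_{aj}$ vanishes at a true $u_j$-quantile, and $\mathrm{err}_j(F,v)$ is $1$-Lipschitz in $F$ for the supremum norm. To obtain several quantiles of one coordinate, as in Step 4, we list it as several columns.

In this subsection $\tilde O$ hides factors polynomial in $1/\kappa$ and $\log(dG/p)$.

**Lemma 2.** *Let $0<p\le1/K$ and $0<\kappa\le1/2$. There is a procedure that makes $\tilde O(d)$ calls of size $m=\tilde O(1/p)$, uses $\tilde O(d/p)$ probes, and runs in time $\tilde O(d/p+K\min\{n,d/p\})$. With probability at least $0.98$, it returns a set $I_0\supseteq\{a:\pi_a\ge p\}$ and values $\hat\pi_a,v_{aj}$ such that*
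$$|\pi_a/\hat\pi_a-1|\le\kappa\quad\text{and}\quad e_{aj}(v_{aj})\le\kappa\qquad\text{for all }a\in I_0,\ j\in[d].$$

After equalizing the sizes of the classes, the analysis has two main steps.

1. (Lemma 3.) For each $t$, we learn a surrogate labelling that reads $\tilde O(t)$ columns and, for most classes, is wrong in fewer than $d/t$ columns.
2. (Lemma 4.) From these surrogates we recover the quantiles of every class for which they all succeed.

Set
$$L=\lceil\log_2d\rceil,\qquad\tau=\frac{\kappa}{14(L+1)},\qquad q=p/2.$$
The *scales* are $t=1,2,4,\dots,2^L$. Below, "for large $m$" means that $mq$ exceeds a suitable $\tilde O(1)$ quantity.

We use the exponential mechanism [14], which picks one of $H$ candidates with probability proportional to $\exp(b\cdot\text{score})$. If each score changes by at most $\Delta$, its privacy loss is at most $2b\Delta$. The selected score falls short of the best by at most $b^{-1}\ln H$ in expectation, and by at most $b^{-1}\ln(H/\theta)$ with probability $1-\theta$.

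**Equalizing the classes.** The first call adds Laplace noise of scale $2$ to the class counts of its sample and divides by $m$, giving the values $\hat\pi_a$. For large $m$, Chernoff and Laplace tail bounds show that, with probability $0.99$,
$$|\hat\pi_a-\pi_a|\le\tfrac\tau2\max\{\pi_a,p\}\quad\text{for all }a.$$
All accuracy statements below are conditional on this event. Privacy and resource bounds do not depend on it.

Let $I_0=\{a:\hat\pi_a\ge q\}$. This set contains every class with $\pi_a\ge p$, and $|\pi_a/\hat\pi_a-1|\le\tau$ for all $a\in I_0$.

A *soft labelling* on $I\subseteq I_0$ assigns to each row nonnegative weights $(g_a(x))_{a\in I}$ of sum at most $1$. Define
$$F^g_{aj}(v)=\frac1q\,\mathbb E_{x\in D}\big[g_a(x)\mathbf 1[x(j)\le v]\big].$$
The *target* labelling is $y_a(x)=(q/\hat\pi_a)\mathbf 1[x\text{ has class }a]$. It satisfies
$$\|F^y_{aj}-F_{aj}\|_\infty\le\tau\qquad\text{and}\qquad\mathbb E_x\,y_a(x)\le2q.\tag{1}$$
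Column $j$ is *bad* for class $a$ under $g$ if $\|F^g_{aj}-F^y_{aj}\|_\infty>\tau$.

A call estimates $F^g$ as follows. Each sampled row $x$ independently receives label $a$ with probability $g_a(x)$, and no label with the remaining probability. Let $\hat F^g_{aj}(v)$ be the number of sampled rows with label $a$ and $x(j)\le v$, divided by $mq$. This count is binomial with mean $mqF^g_{aj}(v)$. Once the labelling coins are fixed, we have:

$(*)$ Replacing one sampled row affects the counts $mq\hat F^g_{aj}(v)$ of at most two classes, and changes each count by at most $1$.

**Lemma 3.** *Let $I\subseteq I_0$ be nonempty and let $t$ be a scale. Using $T=\tilde O(1)$ calls, one can compute a soft labelling $g$ on $I$ that depends on at most $Tt$ columns and can be evaluated in time $O(KT)$. The expected fraction of classes in $I$ with at least $d/t$ bad columns under $g$ is at most $1/(4(L+1))$.*

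*Proof.* Put $\Psi^*=4+2\ln(1/q)$, and define $\lambda$ and $T$ by $1/\lambda=\lceil128(L+1)\Psi^*/\tau\rceil$ and $T=1/\lambda^2$. We maintain functions $f_a$, initially equal to the constant $\ln q$, and the labelling
$$g_a(x)=\frac{e^{f_a(x)}}{Z(x)},\qquad Z(x)=1+\sum_{a\in I}e^{f_a(x)}.$$

In each of $T$ rounds, draw a list $J$ of $t$ independent uniform columns, shared by all classes. The *tests* are the functions $h(x)=\pm\mathbf 1[x(j)\le v]$ with $j\in J$ and $0\le v\le G$. Make one call that reads its rows in full. In this call, each class $a$ gives the test $h$ the score
$$\pm mq\big(\hat F^y_{aj}(v)-\hat F^g_{aj}(v)\big),$$
and selects a test $h_a$ by the exponential mechanism with $b=1/8$. Then replace each $f_a$ by $f_a+\lambda h_a$. The output is the labelling held at the start of a uniformly random round.

By $(*)$, for any two neighboring samples, the largest score changes of the individual classes sum to at most $4$. So the mechanism in each call is $1$-DP. The bounds on the columns used and on the evaluation time are immediate.

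*One round.* Fix $g$ and $J$, and define
$$\mathrm{adv}_a(h)=\tfrac1q\mathbb E_x[(y_a-g_a)h],\qquad M_a=\tfrac1q\mathbb E_x\,g_a,$$
$$\Delta_a=\max_h\mathrm{adv}_a(h)=\max_{j\in J}\|F^y_{aj}-F^g_{aj}\|_\infty.$$
Let $\Lambda=\ln(4d(G+1))$. The counts of class $a$ have means at most $mq\max\{2,M_a\}$. By Bernstein's inequality and a union bound, the expected largest deviation of its scores from their means $mq\cdot\mathrm{adv}_a(h)$ is $O\big(\sqrt{mq(1+M_a)\Lambda}+\Lambda\big)$. The exponential mechanism loses a further $8\Lambda$ in expectation. If $mq$ is a large multiple of $\Lambda/\lambda^2$, we therefore get
$$\mathbb E\,\mathrm{adv}_a(h_a)\ge\Delta_a-\lambda(1+M_a).\tag{2}$$

*The potential.* Let bars denote averages over $a\in I$, and put
$$\Phi=\frac1{q|I|}\,\mathbb E_x\Big[\ln Z-\sum_ay_af_a\Big].$$
By (1), initially $\Phi\le1+2\ln(1/q)$. Since $f_a\le\ln Z$ and $\ln Z\ge1-1/Z=\sum_ag_a$,
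$$\ln Z-\sum_ay_af_a\ \ge\ \Big(1-\sum_ay_a\Big)\sum_ag_a\ \ge\ \max\Big\{0,\ \sum_ag_a-\sum_ay_a\Big\}.$$
Hence $\Phi\ge0$ and $\bar M\le\Phi+2$ at all times.

An update changes $\ln Z$ by
$$\ln\Big(1+\sum_ag_a(e^{\lambda h_a}-1)\Big)\le\sum_ag_a(\lambda h_a+\lambda^2).$$
So it changes $\Phi$ by at most $-\lambda\,\overline{\mathrm{adv}_a(h_a)}+\lambda^2\bar M$. By (2), the expected change is at most $-\lambda\bar\Delta+\lambda^2(2\Phi+5)$.

Let $\Psi_r$ be the value of $\Phi+3$ at the start of round $r$. Then $\Psi_1\le\Psi^*$ and
$$\mathbb E\Psi_{r+1}\le(1+2\lambda^2)\,\mathbb E\Psi_r-\lambda\,\mathbb E\bar\Delta_r .$$
As $\bar\Delta_r\ge0$ and $T\lambda^2=1$, this gives $\mathbb E\Psi_r\le e^2\Psi^*$ for all $r\le T$. Summing the recurrence yields $\lambda\sum_r\mathbb E\bar\Delta_r\le(1+2e^2)\Psi^*\le16\Psi^*$. For a uniformly random round, then, $\mathbb E\bar\Delta_r\le16\lambda\Psi^*$.

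Suppose that class $a$ has at least $d/t$ bad columns at the start of a round. The fresh list $J$ contains one of them with probability at least $1-(1-1/t)^t\ge1/2$, and in that case $\Delta_a>\tau$. The expected fraction of such classes is thus at most $32\lambda\Psi^*/\tau\le1/(4(L+1))$. ∎

Now let $g^t$ be a labelling from Lemma 3 for each scale $t$, and let $B_{a,t}$ be the set of bad columns of $a$ under $g^t$. Call $a$ *served* if $|B_{a,t}|<d/t$ at every scale. In particular, a served class has no bad columns at the last scale.

**Lemma 4.** *Given the labellings $g^t$, one can compute values $v_{aj}$ for $a\in I$, $j\in[d]$ with $O(d)$ calls and $\tilde O(dm)$ probes, such that with probability $0.99$ every served class $a$ has $\max_je_{aj}(v_{aj})\le\kappa/2$.*

*Proof.* Let $R$ be a sufficiently large integer of order $\log(2Kd)$. Start from arbitrary values $v_{aj}$ and process the scales in increasing order.

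At scale $t$, put each column independently into one of $\lceil d/t\rceil$ uniformly random blocks. For each block make one call, which probes only the columns of that block and those on which $g^t$ depends. Write $\hat e_{aj}(v)=\mathrm{err}_j(\hat F^{g^t}_{aj},v)$. In the call, every class $a\in I$ repeats the following $R$ times, or until the block is exhausted.

- Select a column $j$ of the block that it has not yet selected, using the score $mq\,\hat e_{aj}(v_{aj})$.
- Replace $v_{aj}$ by a value $v\in[G]$, selected using the score $-mq\,\hat e_{aj}(v)$.

All selections use the exponential mechanism with $b=1/(8R)$. By $(*)$, the privacy loss on the sample is at most $2\cdot2R\cdot2b=1$.

There are at most $2d+L+1$ calls. Since $t<2d$, the number of probes at scale $t$ is at most
$$m\big(\lceil d/t\rceil\,Tt+d\big)\le(3T+1)\,md.$$

For accuracy, set $B_{a,1/2}=[d]$, and call the columns in $B_{a,t/2}\cup B_{a,t}$ *suspect* for $a$ at scale $t$. For large $m$, the following events hold together at all scales with probability $0.99$.

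- (a) Every block has fewer than $R$ suspect columns for every served class. Such a class has at most $3d/t$ suspect columns, so a given block fails with probability at most $3^R/R!$.
- (b) For all $a$ and all $j\notin B_{a,t}$, we have $\|\hat F^{g^t}_{aj}-F^{g^t}_{aj}\|_\infty\le\tau$. This is a Chernoff bound, because $F^{g^t}_{aj}\le1+2\tau$ in these columns.
- (c) Every selection has a score within $mq\tau$ of the best available.

By (1), (b) and the definition of a bad column,
$$|\hat e_{aj}(v)-e_{aj}(v)|\le3\tau\qquad\text{for all }j\notin B_{a,t}\text{ and all }v.\tag{3}$$

Fix a served class $a$. We prove by induction on $l$ that, after scale $t=2^l$,
$$e_{aj}(v_{aj})\le7(l+1)\tau\qquad\text{for all }j\notin B_{a,t}.$$
Let $j\notin B_{a,t}$.

- *Case 1: $j$ is selected at this scale.* By (3), a true quantile has $\hat e_{aj}\le3\tau$. By (c), the new value has $\hat e_{aj}\le4\tau$, and so it has $e_{aj}\le7\tau$.
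- *Case 2: $j$ is not selected.* Then $R$ other columns of its block are selected, and by (a) one of them, $j'$, is not suspect. In particular $l\ge1$. When $j'$ was selected, its value still came from the previous scale. The induction hypothesis and (3) give $\hat e_{aj'}(v_{aj'})\le7l\tau+3\tau$ at that moment. Column $j$ was available then, so (c) gives $\hat e_{aj}(v_{aj})\le7l\tau+4\tau$. By (3), $e_{aj}(v_{aj})\le7(l+1)\tau$.

At the last scale no column is bad, and $7(L+1)\tau=\kappa/2$. ∎

It remains to detect the classes that were not served and to try them again.

*Proof of Lemma 2.* Start with $I=I_0$, and run the following phase $P=\lceil\log_2(200K)\rceil$ times or until $I$ is empty. Apply Lemma 3 at every scale, and then apply Lemma 4. Finally, in one call that reads its rows in full, release for each $a\in I$ the number
$$\max_j\mathrm{err}_j(\hat F^y_{aj},v_{aj})+\mathrm{Lap}\big(2/(mq)\big).$$
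This is $1$-DP by $(*)$. If the number is at most $3\kappa/4$, make the values of $a$ final and remove $a$ from $I$.

For large $m$, (1) and the Chernoff and Laplace tail bounds show that all numbers released in a phase are within $3\tau<\kappa/4$ of $\max_je_{aj}(v_{aj})$, except with probability $1/(200P)$. In that case every removed class has error at most $\kappa$, and every class with error at most $\kappa/2$ is removed.

By Lemma 3, the expected fraction of $I$ that is not served is at most $1/4$. Given the past, the expected fraction that survives a phase is therefore at most $1/4+0.01+0.005<1/2$. After $P$ phases, $I$ is empty except with probability $1/200$. Adding the failure probabilities of the first call and of the checks gives at most $0.02$.

Only $\tilde O(1)$ calls read full rows, so the bounds on calls and probes follow from Lemma 4.

For the running time, note that the scores in a column are constant between consecutive sampled values. After sorting, all selections in a call take time $\tilde O(m+K)=\tilde O(m)$ per column examined. There are $\tilde O(1)$ soft labellings in total, including $y$. Each is evaluated on at most $\min\{n,\tilde O(dm)\}$ distinct rows. An evaluation costs $\tilde O(K)$, plus $\tilde O(d)$ for each of the $\tilde O(m)$ rows on which $y$ is needed. We store the resulting cumulative weights, so that further labels for the same row are drawn by binary search. ∎

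### 2.4 Private $k$-median and $k$-means Clustering in Euclidean Space

The main lemma of this subsection holds for any black box.

**Lemma 5.** *Algorithm $\mathcal A'$ makes $\tilde O((k+\gamma)d/\eta)$ probes. Apart from one run of $\mathcal A$ on $m_0$ points in dimension $d'$, it takes time*
$$\tilde O\big((k+\gamma)d/\eta+k\min\{n,kd/\eta\}\big).$$
*With probability at least $0.95$, its output $C$ satisfies*
$$\mathsf{cost}(D,C)\le(1+O(\beta))\,\alpha\,\mathsf{opt}(D)+O(\eta).$$

We first recall why an average of approximate quantiles, which is essentially a trimmed mean, is close to the mean.

**Lemma 6.** *Let $X$ be a real random variable with mean $\mu$ and variance $\sigma^2$, and let $N\ge6$. For $b=2,\dots,N-2$, suppose that $\Pr[X<v_b]\le(b+1)/N$ and $\Pr[X\le v_b]\ge(b-1)/N$. Then the average of the $v_b$ is within $\sigma\sqrt{12/N}$ of $\mu$.*

*Proof.* Let $Q(u)=\min\{v:\Pr[X\le v]\ge u\}$. Then $Q\le v_b$ on $(\frac{b-2}N,\frac{b-1}N)$ and $Q\ge v_b$ on $(\frac{b+1}N,\frac{b+2}N)$. So the average of the $v_b$ lies between the averages of $Q$ over $(0,1-\frac3N)$ and over $(\frac3N,1)$. If $S$ is either interval, then by Cauchy–Schwarz
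$$\Big|\int_S(Q-\mu)\Big|=\Big|\int_{(0,1)\setminus S}(Q-\mu)\Big|\le\sigma\sqrt{3/N}.$$
The claim follows because $S$ has length at least $1/2$. ∎

*Proof of Lemma 5.* Step 2 reads $m_0$ full rows, and a class can be computed in time $\tilde O(d+k)$. The resource bounds follow from Lemma 2.

*The projected solution.* Let $C^*$ be an optimal solution inside the unit ball. By the Johnson–Lindenstrauss lemma, with probability $0.99$,
$$\|x-x'\|\le\|\Pi x-\Pi x'\|\le(1+\beta)\|x-x'\|\qquad\text{for all }x,x'\in D\cup C^*\cup\{0\}.\tag{4}$$
In particular, $\varphi=\Pi$ on these points.

Let $S$ be the projected sample of Step 2, and let $C'$ be $k$ centers in the ball of radius $2$. The cost of each point lies in $[0,16]$. By Bernstein's inequality,
$$|\mathsf{cost}(S,C')-\mathsf{cost}(\Pi D,C')|\le\beta\,\mathsf{cost}(\Pi D,C')+\eta$$
except with probability $2e^{-\Omega(m_0\beta\eta)}$. The ball has an $\eta$-net of size at most $(5/\eta)^{d'}$, and moving the centers to the net changes costs by $O(\eta)$. For a suitable $m_0=\tilde O((k+\gamma)/\eta)$, the inequality therefore holds for all $C'$ at once with probability $0.99$, with $O(\eta)$ in place of $\eta$. We also ensure that $\gamma/m_0\le\eta$.

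Apply this inequality to $\hat C$ and to $\Pi C^*$, and use (4) and the guarantee of $\mathcal A$. This gives
$$\mathsf{cost}(\Pi D,\hat C)\le(1+O(\beta))\,\alpha\,\mathsf{opt}(D)+O(\eta).\tag{5}$$
Together with the event of Lemma 2, all of the above holds with probability at least $0.95$.

*The class means.* Let $\mu_a$ be the mean of class $a$, and let $\sigma_a^2$ be the mean squared distance of its rows from $\mu_a$. Rounding changes the mean and the standard deviation of each coordinate by at most $\beta\eta/\sqrt d$. Applying Lemma 6 in each coordinate and summing the squares gives
$$\|\tilde\mu_a-\mu_a\|^2\le O(\beta)(\sigma_a^2+\eta^2)\qquad(a\in I_0).\tag{6}$$

*Lifting one center.* Fix $i$, and let sums range over the classes $a=(i,\rho_a)\in I_0$, assuming there is at least one. Put
$$\omega_a=\hat\pi_a\rho_a^{z-2},\qquad W=\sum_a\omega_a,\qquad U=\sum_a\hat\pi_a\rho_a^z=\sum_a\omega_a\rho_a^2.$$
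Let $X$ be a uniform row of a class chosen with probability $\omega_a/W$, and let $X'$ be an independent copy. By (4) and the definition of the classes,
$$\mathbb E\|X-\mathbb EX\|^2=\tfrac12\mathbb E\|X-X'\|^2\le\tfrac12\mathbb E\|\Pi X-\Pi X'\|^2\le\mathbb E\|\Pi X-\hat c_i\|^2\le U/W.$$
In particular $\sum_a\omega_a\sigma_a^2\le U$. Since $\eta\le\rho_a$, convexity and (6) give
$$W\|c_i-\mathbb EX\|^2\le\sum_a\omega_a\|\tilde\mu_a-\mu_a\|^2\le O(\beta)\,U.$$
Adding the last two bounds, $W\,\mathbb E\|X-c_i\|^2\le(1+O(\beta))U$. It follows that
$$\sum_a\hat\pi_a\,\mathbb E\big[\|x-c_i\|^z\,\big|\,x\text{ has class }a\big]\le(1+O(\beta))\,U.\tag{7}$$
For $z=2$ this is the same inequality. For $z=1$ it follows from $\|x-c_i\|\le\frac12(\|x-c_i\|^2/\rho_a+\rho_a)$, the inequality behind Weiszfeld's iteration.

*Summing up.* Projecting $c_i$ onto the unit ball does not increase its distance to any row. The classes outside $I_0$ have total mass at most $Kp=\eta$, so they contribute at most $4\eta$ to the cost. Sum (7) over $i$, and replace $\hat\pi_a$ by $\pi_a$ on both sides at the price of a factor $1+O(\beta)$. Every row $x$ of class $(i,\rho)$ satisfies $\rho^z\le\eta+(1+\beta)^z\|\Pi x-\hat c_i\|^z$. Hence
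$$\mathsf{cost}(D,C)\le(1+O(\beta))\,\mathsf{cost}(\Pi D,\hat C)+O(\eta),$$
and (5) completes the proof. ∎

We combine Lemma 5 with the following known algorithms.

**Theorem 2.** *For $s$ points in a ball of constant radius in $\mathbb R^{d'}$, the following hold.*

1. *([14]) For both objectives, the exponential mechanism over $k$-tuples from a $(1/s)$-net is a $1$-DP $(1,\,O(kd'\log(2s)))$-approximation.*
2. *([11]) For either objective, if ratio $w$ is achievable non-privately in polynomial time, then there is a $1$-DP $\big((1+\beta)w,\,(kd'+k^{O_\beta(1)})\,\mathrm{polylog}\,s\big)$-approximation that runs in time $k^{O_\beta(1)}\mathrm{poly}(sd')$.*
3. *([5, 9]) For $k$-means, there is a polynomial-time $(1,\delta)$-DP $\big(O(1),\,k\sqrt{d'}\,\mathrm{polylog}(sd'/\delta)\big)$-approximation.*

Since $d'=\tilde O(1)$, the first and third have $\gamma=\tilde O(k)$, and the second has $\gamma=\tilde O(k^{O_\beta(1)})$. We substitute these values into Theorem 1 and Lemma 5, and rescale $\beta$ and $\eta$ by constants.

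**Theorem 3 (Accuracy of $\mathcal A'$ for pure and approximate DP).** *With the black boxes of Theorem 2, algorithm $\mathcal A'$ returns, with probability at least $0.95$, centers of average cost at most $\mathrm{ratio}\cdot\mathsf{opt}(D)+\eta$, as follows.*

| Black box | Ratio | Probes | $\varepsilon$-DP when $\varepsilon\eta n\ge$ | $(\varepsilon,\delta)$-DP when $\varepsilon\eta n\ge$ |
|---|---|---|---|---|
| 1 | $1+\beta$ | $\tilde O(kd/\eta)$ | $\tilde O(kd)$ | $\tilde O(k\sqrt d)$ |
| 2 | $(1+\beta)w$ | $\tilde O(k^{O_\beta(1)}d/\eta)$ | $\tilde O(kd+k^{O_\beta(1)})$ | $\tilde O(k\sqrt d+k^{O_\beta(1)})$ |
| 3 ($k$-means) | $O(1)$ | $\tilde O(kd/\eta)$ | not claimed | $\tilde O(k\sqrt d)$ |

*With black boxes 2 and 3, the running time is $\tilde O(d)\cdot\mathrm{poly}(k/\eta)$.*

The factor $k^{O_\beta(1)}$ in the second line comes entirely from the black box. Any improvement to its additive error in logarithmic dimension carries over through Lemma 5.

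## 3 Lower Bounds in the Sublinear Setting

In this section we show that the probe bound $\tilde O(kd/\eta)$ is nearly optimal, and that under pure privacy it cannot be reached by reading whole rows.

Call an algorithm *$\eta$-accurate* if, for some finite $\alpha$, it returns centers of cost at most $\alpha\,\mathsf{opt}(D)+\eta$ with probability $0.9$ on every dataset. We assume that
$$k\ge2,\qquad\eta\le1/32,\qquad d\ge c\ln k,\qquad n\ge ck\ln k/\eta,$$
where $c$ is a large absolute constant. Put $k'=k-1$. The hard datasets consist of copies of the origin and of $k'$ unit vectors, so their optimal cost is $0$.

A set of centers *covers* a vector $v$ if some center is within distance $1/2$ of $v$. An uncovered row costs at least $1/4$. Let $v$ have independent uniform entries $\pm1/\sqrt s$ in $s$ fixed coordinates, and zeros elsewhere. A center $u$ can cover $v$ only if $u\ne0$ and
$$\langle u,v\rangle\ge\tfrac12\big(\|u\|^2+\tfrac34\big)\ge\tfrac{\sqrt3}2\|u\|.$$
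Hoeffding's inequality thus gives, for any fixed set $C$ of $k$ centers,
$$\Pr_v[C\text{ covers }v]\le ke^{-3s/8}.\tag{8}$$

**Theorem 4.** *Every $\eta$-accurate algorithm, private or not, makes $\Omega(kd/(\eta\log k))$ probes in the worst case.*

*Proof.* Let $s=\lceil3\ln(16k)\rceil$, so that the bound in (8) is at most $1/16$. Put $H_1=\lfloor1/(32\eta)\rfloor$, $H_2=\lfloor d/s\rfloor$ and $H=H_1H_2$.

Give each $i\in[k']$ its own $H_1$ disjoint groups of $\lfloor n/(k'H_1)\rfloor$ rows, and fix $H_2$ disjoint groups of $s$ columns. Each $i$ then owns $H$ rectangular tiles. Choose one of them uniformly, and fill all its rows with the same random vector $v_i$ with entries $\pm1/\sqrt s$. All other entries are zero.

Each $v_i$ occupies at least a $16\eta/k'$ fraction of the rows. A solution of cost at most $\eta$ therefore covers at least $3k'/4$ of the $v_i$, so the expected number covered is at least $0.675k'$.

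Suppose that the algorithm makes at most $Q$ probes. Fix its coins and all choices except those for $i$. Until it hits the tile chosen for $i$, it behaves exactly as when all tiles of $i$ are zero. If $v_i$ is covered, one of the following occurs.

- The tile is hit within the first $H/8$ probes to the rows of $i$. This has probability at most $1/8$.
- The tile is never hit, and the output of the run with all tiles of $i$ zero covers $v_i$. By (8), this has probability at most $1/16$.
- More than $H/8$ probes go to the rows of $i$. In any run, this happens for at most $8Q/H$ indices $i$.

Hence $0.675k'\le3k'/16+8Q/H$, and $Q=\Omega(k'H)$. ∎

**Theorem 5.** *If an $\eta$-accurate $\varepsilon$-DP algorithm always touches at most $r$ rows, then*
$$r=\Omega\Big(\frac{kd}{\eta\log n}\Big)\qquad\text{and}\qquad n=\Omega\Big(\frac{kd}{\varepsilon\eta}\Big).$$
*In particular, if it reads every touched row in full, it makes $\Omega(kd^2/(\eta\log n))$ probes in the worst case.*

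*Proof.* We may reveal a whole row to the algorithm as soon as it is touched. Fix $v=(v_1,\dots,v_{k'})$ with $v_i\in\{\pm1/\sqrt d\}^d$. Let $P_\xi$ denote probability when each row is independently a uniformly chosen $v_i$ with probability $\xi$, and zero otherwise. Let $E_v$ be the event that the output covers at least half of the $v_i$.

Under $P_0$, the output does not depend on $v$. By (8), the average of $P_0(E_v)$ over a uniform $v$ is at most $2^{k'}(ke^{-3d/8})^{k'/2}\le e^{-k'd/8}$. Fix $v$ with
$$P_0(E_v)\le e^{-k'd/8}.$$
Group privacy, averaged over the binomial number of nonzero rows, gives
$$P_\xi(E_v)\le\exp\big((e^\varepsilon-1)\xi n\big)\,P_0(E_v)\qquad\text{for every }\xi.\tag{9}$$

Now take $\xi=16\eta$. By a Chernoff bound, with probability $0.99$ each index $i$ is chosen by at least an $8\eta/k'$ fraction of the rows. In that case, cost at most $\eta$ implies $E_v$. Thus $P_\xi(E_v)\ge0.89$, and (9) gives the bound on $n$.

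Let $Y$ be the number of nonzero rows that the algorithm touches. Each newly touched row is nonzero with probability $\xi$, independently of the past, so $\mathbb EY\le\xi r$. By Markov's inequality,
$$P_\xi(E_v\text{ and }Y\le10\xi r)\ge1/2.$$
Since $\xi\ge1/n$, a transcript containing $Y$ nonzero rows is at most $(\xi n)^Y\le n^Y$ times as likely under $P_\xi$ as under $P_{1/n}$. Applying (9) at $1/n$, we obtain
$$\tfrac12\le n^{10\xi r}\,P_{1/n}(E_v)\le n^{160\eta r}\,e^{2-k'd/8}.$$
Taking logarithms gives the bound on $r$. ∎
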